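\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{\textbf{A Single Block Estimate for Finite-Time Analysis of Biased Stochastic Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by the finite-time bound of Wang, Li, and Giannakis for biased stochastic approximation (SA), this paper derives that bound from one mean-square estimate on a block of iterations and one induction. The proof needs no multistep Lyapunov function, no mixing-time look-back, and no Poisson equation. The original noise assumption has to be made precise, because the theorem is false under its literal wording. We prove the full bound i) under the conditional form of the assumption that the original proof uses; and ii) under the assumption as printed, for Markov chains whose averaged bias $\sigma(T;1)$ satisfies $\sum_T\sigma(T;1)/\sqrt T<\infty$. The second case contains the applications to temporal-difference and Q-learning. The two cases use the same estimate with different block lengths. Counterexamples show that the bound can fail when the bias decays as $T^{-\alpha}$, for every $\alpha<1/2$.
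\end{abstract}

\section{Introduction}

Stochastic approximation (SA) seeks a zero of a vector field from noisy evaluations of that field \cite{RM}. In reinforcement learning these evaluations usually come from a single trajectory. Each one is then correlated with the current iterate, and the resulting bias is the main obstacle to a finite-time analysis.

Wang, Li, and Giannakis \cite{WLG} treated this bias through a condition on its time averages; see also \cite{WG}. Their main result, \cite[Theorem 2]{WLG}, says that with a constant stepsize $\epsilon$ the mean-square error decays geometrically to a level $O(\epsilon)$. It applies from the first iteration and without projections. The proof builds a Lyapunov function out of several future iterates and occupies seven appendices.

The aim of this paper is a short proof. We freeze the iterate over a block of $N$ steps, and bound the displacement over the block \emph{in mean square, in terms of itself}. This shows that the displacement is at most a small multiple of the current error plus a multiple of the frozen noise sum. The Lyapunov function of the mean dynamics absorbs the first part. Consequently, i) that function can be used unchanged; ii) no preliminary bound on the iterates is needed; and iii) blocks may be as long as a constant times $1/\epsilon$, so that an ordinary variance bound gives the level $O(\epsilon)$ for Markov chains.

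Section \ref{sec:setup} lists the assumptions, and Section \ref{sec:main} states the results. Section \ref{sec:rl} treats reinforcement learning, Section \ref{sec:past} discusses earlier proofs, and Section \ref{sec:conc} concludes. Appendices \ref{pf:block}--\ref{pf:main} contain the whole proof of the main theorem.

\medskip
\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, the set $\N$ contains $0$, and $t_+:=\max\{t,0\}$. For a Markov chain, $\E_x$ denotes expectation from the initial state $x$. All comments on \cite{WLG} refer to its arXiv version.

\section{Problem set-up and assumptions}
\label{sec:setup}

Given a noise sequence $\{X_k\}$ in $\mathcal X\subseteq\R^m$, a continuous function $f$, and a deterministic $\Theta_0\in\R^d$, let
\begin{equation}\label{eq:sa}
\Theta_{k+1}=\Theta_k+\epsilon f(\Theta_k,X_k),\qquad k\in\N .
\end{equation}
As in \cite{WLG}, the limit $\bar f(\theta):=\lim_k\E[f(\theta,X_k)]$ is assumed to exist, with $\bar f(0)=0$. Write $\xi_j(\theta):=f(\theta,X_j)-\bar f(\theta)$. The first two assumptions are those of \cite{WLG}, except that we do not need a second derivative of $W$.

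\begin{assumption}\label{as:f}
There is $L>0$ such that, for all $\theta,\theta'\in\R^d$ and $x\in\mathcal X$,
\[
\|f(\theta,x)-f(\theta',x)\|\le L\|\theta-\theta'\|,\qquad \|f(\theta,x)\|\le L(\|\theta\|+1).
\]
\end{assumption}

\begin{assumption}\label{as:W}
There are $c_1,c_2,c_3,c_4>0$ and a function $W$ with $c_4$-Lipschitz gradient such that, for all $\theta\in\R^d$,
\[
c_1\|\theta\|^2\le W(\theta)\le c_2\|\theta\|^2,\qquad \nabla W(\theta)^\top\bar f(\theta)\le-c_3L\|\theta\|^2 .
\]
\end{assumption}

Enlarging $c_2$ and $c_4$ if necessary, we take $c_2,c_4\ge c_3$. Since $\bar f$ is $L$-Lipschitz and $W$ is minimal at $0$, we have
\begin{gather}
\|\bar f(\theta)\|\le L\|\theta\|,\qquad \|\xi_j(\theta)\|\le 2L(\|\theta\|+1),\label{eq:basic}\\
\|\nabla W(\theta)\|\le c_4\|\theta\|,\qquad W(\theta+z)\le W(\theta)+\nabla W(\theta)^\top z+\tfrac{c_4}{2}\|z\|^2.\label{eq:smooth}
\end{gather}
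Each $\Theta_k$ is a bounded random vector, so all expectations below are finite.

Turning to the noise, let $\sigma(T;T_0)>0$, for $T\ge1$ and $T_0\ge0$, decrease to zero in each argument when the other is fixed. The condition printed in \cite[Assumption 3]{WLG} is that, for all $\theta$, $T$, and $T_0$,
\begin{equation}\label{eq:printed}
\bigg\|\frac1T\sum_{j=T_0}^{T_0+T-1}\E[\xi_j(\theta)\mid X_0]\bigg\|\le\sigma(T;T_0)L(\|\theta\|+1).
\end{equation}
The proof given there invokes it once, in the last display of \cite[Appendix A]{WLG}, and in the different form
\begin{equation}\label{eq:used}
\bigg\|\frac1T\sum_{j=k}^{k+T-1}\E[\xi_j(\Theta_k)\mid \Theta_k]\bigg\|\le\sigma(T;k)L(\|\Theta_k\|+1).
\end{equation}
The applications in \cite{WLG}, on the other hand, verify \eqref{eq:printed} for Markov chains, with $\sigma(T;1)=O(1/T)$. By Proposition \ref{prop:counter} below, \eqref{eq:printed} alone implies neither \eqref{eq:used} nor the theorem. We therefore cover both of the ways in which the condition is used.

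\begin{assumption}\label{as:noise}
At least one of the following holds.
\begin{itemize}
\item[\rm(A)] Inequality \eqref{eq:used} holds for all $T\ge1$ and $k\in\N$.
\item[\rm(B)] The noise is a time-homogeneous Markov chain that satisfies \eqref{eq:printed} from every initial state, and $\sum_{T\ge1}\sigma(T;1)/\sqrt T<\infty$.
\end{itemize}
\end{assumption}

\begin{remark}
Case (A) requires no Markov property. In case (B) the state space may be infinite and the initial distribution is arbitrary. The summability in (B) is a uniform version of the Maxwell--Woodroofe condition \cite{MW}.
\end{remark}

\section{Finite-time bounds on the mean-square error}
\label{sec:main}

Define the constants
\[
\kappa:=\frac{c_3}{20c_4}\le\frac1{20},\qquad a:=\frac{c_3}{4c_2}\le\frac14,\qquad C:=\frac{80c_2c_4^2}{c_1c_3^2},
\]
the rate $q:=1-aL\epsilon$, and the frozen noise sums
\[
Z_{k,n}:=\epsilon\sum_{j=k}^{k+n-1}\xi_j(\Theta_k).
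\]
We begin with the block estimate, which holds for any noise sequence. It is proved in Appendix \ref{pf:block}.

\begin{proposition}\label{prop:block}
Let Assumptions \ref{as:f} and \ref{as:W} hold, and let $N\ge1$ be an integer with $h:=\epsilon LN\le\kappa$. Suppose that numbers $\eta_k\in[0,\kappa^2]$ satisfy, for all $k\in\N$ and $n\le N$,
\begin{equation}\label{eq:hyp}
\big\|\E[Z_{k,N}\mid\Theta_k]\big\|^2\le h^2\eta_k(\|\Theta_k\|+1)^2,\qquad
\E\big[\|Z_{k,n}\|^2\mid\Theta_k\big]\le h\eta_k(\|\Theta_k\|+1)^2 .
\end{equation}
If $b_0\ge\|\Theta_0\|^2$, and $b_k\ge\eta_k$ and $b_{k+1}\ge qb_k$ for all $k$, then $\E\|\Theta_k\|^2\le Cb_k$ for all $k\in\N$.
\end{proposition}

In case (A), condition \eqref{eq:hyp} is immediate for blocks of fixed length. In case (B) we use the longest blocks allowed, together with the following variance bound. Appendix \ref{pf:var} proves it by the doubling argument of Peligrad and Utev \cite{PU}.

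\begin{lemma}\label{lem:var}
Let Assumption \ref{as:f} hold, and let a time-homogeneous Markov chain satisfy \eqref{eq:printed} from every initial state. Then, for all $\theta$, $x$, and $n\le N$,
\[
\E_x\bigg\|\sum_{j=0}^{n-1}\xi_j(\theta)\bigg\|^2\le16\lambda_N^2\,nL^2(\|\theta\|+1)^2,
\qquad \lambda_N:=2+\frac12\sum_{i\ge0:\;2^i<N}2^{i/2}\sigma(2^i;1).
\]
\end{lemma}

The main theorem follows by choosing $N$, as detailed in Appendix \ref{pf:main}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f}--\ref{as:noise} hold, and let $\delta>0$. Fix $T^*$ with $\sigma(T^*;0)\le\min\{\delta,\kappa/2\}$, and put $k_\epsilon:=\min\{k\ge1:\sigma(T^*;k)\le\epsilon\}$. There are $c,\epsilon_\delta>0$, independent of $\epsilon$ and $\Theta_0$, such that for all $\epsilon\in(0,\epsilon_\delta)$ and $k\in\N$,
\begin{equation}\label{eq:main}
\E\|\Theta_k\|^2\le C\Big[(1-aL\epsilon)^k\|\Theta_0\|^2+c\,\epsilon+(1-aL\epsilon)^{(k-k_\epsilon)_+}\,\delta\Big].
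\end{equation}
In case {\rm(B)}, the term containing $\delta$ can be dropped.
\end{theorem}

\begin{remark}
Inequality \eqref{eq:main} is the bound of \cite[Theorem 2]{WLG} without its additional $\epsilon^2$ term. In the notation used there, take $c_1'=c_1$, $c_2'=c_1C$, $c_3'=aLc_2'$, and $c_6=c_2'\max\{c,1\}$.
\end{remark}

The intermediate result \cite[Theorem 1]{WLG} plays no role in our proof. Under the hypothesis used to prove it there, it is a by-product (Appendix \ref{pf:cor}).

\begin{corollary}\label{cor:multi}
In case {\rm(A)} of Theorem \ref{th:main}, let $h=\epsilon LT^*$ and $W'_k:=\sum_{j=k}^{k+T^*-1}W(\Theta_j)$. Then
\begin{gather*}
c_1\|\Theta_k\|^2\le W_k'\le8c_2T^*(\|\Theta_k\|^2+h^2),\\
\E[W'_{k+1}-W'_k\mid\Theta_k]\le-\frac{c_3}2h\|\Theta_k\|^2+\frac{c_4}{\kappa}h\big(4h+\sigma(T^*;k)\big).
\end{gather*}
\end{corollary}

Finally, we explain why \eqref{eq:printed} cannot replace Assumption \ref{as:noise}. Both \eqref{eq:main} and the bound in \cite{WLG} imply $\limsup_k\E\|\Theta_k\|^2=O(\epsilon)$ as $\epsilon\to0$. The next examples, constructed in Appendix \ref{pf:counter}, violate this.

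\begin{proposition}\label{prop:counter}
Let $d=1$, $f(\theta,x)=x-\theta$, and $\Theta_0=0$. Each of the following can occur with Assumptions \ref{as:f} and \ref{as:W} in force.
\begin{itemize}
\item[\rm(i)] Condition \eqref{eq:printed} holds for every $\sigma$, but $\E\Theta_k^2\to1$ for every $\epsilon\in(0,1)$.
\item[\rm(ii)] For given $0<2\alpha<s<1$, the noise is a stationary Markov chain that satisfies \eqref{eq:printed} from every initial state with $\sigma(T;1)=O(T^{-\alpha})$, but $\liminf_k\E\Theta_k^2\ge c'\epsilon^{s}$ for some $c'>0$ and every $\epsilon\in(0,1)$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:slow}
Without the summability in (B), our proof still gives
\[
\E\|\Theta_k\|^2\le C\big[q^k\|\Theta_0\|^2+16\lambda_N^2/N\big],\qquad N=\lfloor\kappa/(\epsilon L)\rfloor,
\]
for all small $\epsilon$, since $\sigma(T;1)\to0$ implies $\lambda_N^2/N\to0$. If $\sigma(T;1)=O(T^{-\alpha})$ with $\alpha<1/2$, the last term is $O(\epsilon^{2\alpha})$, and Proposition \ref{prop:counter}(ii) shows that this exponent is optimal. At $\alpha=1/2$ it is $O(\epsilon\log^2(1/\epsilon))$; we do not determine whether the logarithms are needed.
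\end{remark}

\section{Applications to reinforcement learning}
\label{sec:rl}

Consider a finite Markov decision process with discount $\gamma\in[0,1)$ and rewards $|r(s,u)|\le\bar r$. Actions $U_k$ follow a fixed policy under which the state chain $\{S_k\}$ is irreducible and aperiodic. Put $X_k=(S_k,U_k,S_{k+1})$, and let $\mu$ be its stationary law. With features $\|\psi(s,u)\|\le1$, Q-learning moves along
\[
F\big(\theta,(s,u,s')\big)=\psi(s,u)\Big[r(s,u)+\gamma\max_{u'}\psi(s',u')^\top\theta-\psi(s,u)^\top\theta\Big].
\]
Write $Y=|\psi(S,U)^\top\theta|$ and $Y'=\max_{u'}|\psi(S',u')^\top\theta|$, where $X=(S,U,S')\sim\mu$. Following \cite{Chen,WLG}, suppose that $\E_\mu F(\theta^*,X)=0$ for some $\theta^*$, and that for some $\omega>0$,
\begin{equation}\label{eq:policy}
\E_\mu[\gamma^2Y'^2-Y^2]\le-\omega\|\theta\|^2\quad\text{for all }\theta .
\end{equation}
We check our assumptions for $f(\theta,x):=F(\theta+\theta^*,x)$.

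\medskip
\noindent\emph{Assumption \ref{as:f}.} A maximum of $1$-Lipschitz functions is $1$-Lipschitz, so $L=\max\{2,\bar r+2\|\theta^*\|\}$ works.

\medskip
\noindent\emph{Assumption \ref{as:W}.} Take $W(\theta)=\|\theta\|^2/2$. Subtracting $\bar f(0)=0$ gives
\[
\theta^\top\bar f(\theta)\le\E_\mu[\gamma YY'-Y^2]\le\tfrac12\E_\mu[\gamma^2Y'^2-Y^2]\le-\tfrac\omega2\|\theta\|^2 .
\]

\noindent\emph{Assumption \ref{as:noise}.} A finite irreducible aperiodic chain converges geometrically in total variation, uniformly in its initial state \cite[Theorem 4.9]{LP}. Applied to $\{S_k\}$, this puts the law of $X_k$ given $X_0$ within $c_0\rho^k$ of $\mu$, for some $c_0>0$ and $\rho\in(0,1)$. Hence (B) holds with $\sigma(T;T_0)=2c_0\rho^{T_0}/((1-\rho)T)$.

\medskip
The unprojected Q-learning iterates therefore satisfy $\E\|\Theta_k-\theta^*\|^2\le C[q^k\|\Theta_0-\theta^*\|^2+c\epsilon]$ for all $k\ge0$ and all small $\epsilon$. TD(0) is the case in which $\psi$ does not depend on the action. The left side of \eqref{eq:policy} is then $(\gamma^2-1)\E_\mu Y^2$, so \eqref{eq:policy} holds whenever the features span $\R^d$. In that case $\theta^*$ exists, because the mean update is affine with a negative definite linear part.

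\section{Comparison to earlier work}
\label{sec:past}

The closest work is \cite{WLG}, from which we keep the expansion of several updates around a frozen iterate and the second-order bound on $W$. That paper goes on to estimate two remainder functions, construct a multistep Lyapunov function, bound it on both sides, and solve its recursion in two phases. These steps are replaced here by inequality \eqref{eq:D} and one induction.

Measuring the displacement in mean square is what lets the same proof reach Markov chains. A pathwise bound of order $h(\|\Theta_k\|+1)$ leaves an error of order $h=\epsilon LN$. The level $O(\epsilon)$ then forces $N$ to be bounded, and the conditional bias of a chain over a bounded block need not be small. In \eqref{eq:D}, the deterministic part is only $h\|\Theta_k\|$, so $h$ may be a constant.

For Markov noise there are two standard methods, and the first conditions on the past one mixing time earlier \cite{BRS,SY,Chen}; see the survey \cite{CM}. The simplest version we know is Mitra's \cite{Mitra}. It treats an initial segment, splits the bias into four terms, and proves by induction that the iterates are bounded in mean square, before deriving the rate. Under geometric mixing it gives the level $O(\epsilon\log(1/\epsilon))$, which falls short of \eqref{eq:main}.

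The second method uses the Poisson equation \cite{BMP}. It does give $O(\epsilon)$, so this order is not new for finite chains. See Haque and Maguluri \cite{HM}, who also handle unbounded noise and decreasing stepsizes. The method needs a solution that is Lipschitz in $\theta$, a martingale decomposition, and bounds on the resulting correction terms. Our proof of case (B) needs only a variance bound at each fixed $\theta$. A further elementary method, based on averaged noise and auxiliary iterates, has been developed for martingale differences \cite{Chandak} and for heavy-tailed or long-range dependent noise \cite{CYOB}.

Several of our ingredients are classical. Blocks of length proportional to $1/\epsilon$ underlie the ODE method \cite{BT,BM}, and moment bounds for mixing noise were obtained in this spirit in \cite{Ger,CKRS}. Frozen blocks appear in \cite{QXLZ} for decreasing stepsizes, and blocking is used for linear SA in \cite{SSMN}. Lemma \ref{lem:var} adapts \cite{PU}, and the chain in Proposition \ref{prop:counter}(ii) is a variant of an example of Doukhan, Massart, and Rio \cite{DMR}. What we add is their reduction to Proposition \ref{prop:block}, which serves both noise models, and the correction to the scope of the original theorem.

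\section{Conclusions}
\label{sec:conc}

The finite-time bound of \cite{WLG} follows from one block estimate for the Lyapunov function of the mean dynamics. Blocks of fixed length give it under the hypothesis used in the original proof. Blocks of length proportional to $1/\epsilon$ give it for Markov chains, including those of TD- and Q-learning. For very slowly mixing chains the level $O(\epsilon)$ can fail, and the same estimate then yields the optimal exponent.

\appendix

\section{Proof of Proposition \ref{prop:block}}
\label{pf:block}

\emph{Displacement.} Fix $k$, and write $|V|:=\E[\|V\|^2\mid\Theta_k]^{1/2}$ for a random vector $V$. Put
\[
R:=\|\Theta_k\|,\qquad M:=\sqrt{h\eta_k}\,(R+1),\qquad D:=\max_{0\le n\le N}|\Theta_{k+n}-\Theta_k| .
\]
Summing \eqref{eq:sa} over $n\le N$ steps gives
\begin{equation}\label{eq:split}
\Theta_{k+n}-\Theta_k=\epsilon n\bar f(\Theta_k)+Z_{k,n}+\epsilon\sum_{j=k}^{k+n-1}\big[f(\Theta_j,X_j)-f(\Theta_k,X_j)\big].
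\end{equation}
In the norm $|\cdot|$, the three terms on the right are at most $hR$, $M$, and $hD$, by \eqref{eq:basic}, \eqref{eq:hyp}, and Assumption \ref{as:f} respectively. Thus $D\le hR+M+hD$. Since $h\le1/2$,
\begin{equation}\label{eq:D}
D\le2(hR+M).
\end{equation}

\noindent\emph{Drift.} Insert \eqref{eq:split} with $n=N$ into \eqref{eq:smooth}. Assumption \ref{as:W} and the bound $\|\E[Z_{k,N}\mid\Theta_k]\|\le\sqrt h\,M$ from \eqref{eq:hyp} yield
\[
\E[W(\Theta_{k+N})\mid\Theta_k]-W(\Theta_k)\le-c_3hR^2+c_4\big(\sqrt h\,RM+hRD+\tfrac12D^2\big).
\]
By Young's inequality, \eqref{eq:D}, and $h\le\kappa\le1/20$,
\[
\sqrt h\,RM\le\kappa hR^2+\frac{M^2}{4\kappa},\qquad
hRD+\tfrac12D^2\le7h^2R^2+5M^2\le7\kappa hR^2+\frac{M^2}{4\kappa}.
\]
Also $M^2/(2\kappa)\le h\eta_k(R^2+1)/\kappa\le\kappa hR^2+h\eta_k/\kappa$, because $\eta_k\le\kappa^2$. As $9\kappa c_4\le c_3/2$, we obtain
\begin{equation}\label{eq:drift}
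\E[W(\Theta_{k+N})\mid\Theta_k]-W(\Theta_k)\le-\frac{c_3}{2}h\|\Theta_k\|^2+\frac{c_4}{\kappa}h\eta_k .
\end{equation}

\noindent\emph{Induction.} Let $w_k:=\E W(\Theta_k)$ and $K:=c_4/(a\kappa)=c_1C\ge80c_2$. It suffices to show $w_k\le Kb_k$ for all $k$. Bernoulli's inequality gives $b_{k+n}\ge q^nb_k\ge(1-ah)b_k$ for $n\le N$.

In the first block, where $k=0$, we have $R\le\sqrt{b_0}$ and $M\le\sqrt h\,(\kappa+1)\sqrt{b_0}\le\sqrt{b_0}/4$. So $D\le\sqrt{b_0}$ by \eqref{eq:D}, and $w_n\le c_2(R+D)^2\le4c_2b_0\le Kb_n$ for $n<N$. Now suppose $w_k\le Kb_k$. Taking expectations in \eqref{eq:drift}, and using $\frac{c_3}2\|\theta\|^2\ge2aW(\theta)$ and $\eta_k\le b_k$, we get
\[
w_{k+N}\le(1-2ah)w_k+ahKb_k\le(1-ah)Kb_k\le Kb_{k+N}.
\]
This completes the induction. \qed

\section{Proof of Lemma \ref{lem:var}}
\label{pf:var}

Fix $\theta$, and let
\[
v_n:=\frac{1}{L(\|\theta\|+1)}\,\sup_{x\in\mathcal X}\bigg(\E_x\Big\|\sum_{j=0}^{n-1}\xi_j(\theta)\Big\|^2\bigg)^{1/2}.
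\]
Then $v_1\le2$ by \eqref{eq:basic}, and $v_{n+n'}\le v_n+v_{n'}$ by the Markov property. Split a sum of $2n$ terms into halves and expand its square. In the cross term, condition on $X_0,\dots,X_{n-1}$, and apply \eqref{eq:printed} with $T_0=1$ to the chain started from $X_{n-1}$. This gives
\[
v_{2n}^2\le2v_n^2+2v_n\,n\sigma(n;1),\qquad\text{hence}\qquad
\frac{v_{2n}}{\sqrt{2n}}\le\frac{v_n}{\sqrt n}+\frac12\sqrt n\,\sigma(n;1).
\]
Therefore $v_{2^i}\le\lambda_N2^{i/2}$ whenever $2^i\le N$. Writing $n\le N$ in binary, we conclude that $v_n\le\lambda_N\sum_{i\ge0:\,2^i\le n}2^{i/2}\le4\lambda_N\sqrt n$. \qed

\section{Proof of Theorem \ref{th:main}}
\label{pf:main}

Let $b_k$ be the bracket in \eqref{eq:main}, without the $\delta$ term in case (B). Clearly $b_0\ge\|\Theta_0\|^2$ and $b_{k+1}\ge qb_k$. By Proposition \ref{prop:block}, it remains to choose $N$ with $h\le\kappa$, and numbers $\eta_k\le\min\{\kappa^2,b_k\}$ satisfying \eqref{eq:hyp}.

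\medskip
\noindent\emph{Case (A).} Take $N=T^*$, $c=1+4LT^*$, and $\epsilon_\delta=\kappa^2/(8LT^*)$, so that $h\le\kappa^2/8$. Put
\[
\eta_k:=\sigma(T^*;k)^2+4h\le\kappa^2 .
\]
The first inequality in \eqref{eq:hyp} follows from \eqref{eq:used}. The second follows from $\|Z_{k,n}\|\le2h(\|\Theta_k\|+1)$. Finally $\eta_k\le b_k$, because $\sigma(T^*;k)^2\le\sigma(T^*;k)$, which is at most $\delta$ for $k<k_\epsilon$ and at most $\epsilon$ for $k\ge k_\epsilon$.

\medskip
\noindent\emph{Case (B).} By Cauchy's condensation test, $\lambda:=\sup_N\lambda_N$ is finite. Take $c=32\lambda^2L/\kappa$, $\epsilon_\delta=\kappa^2/c$, and $N=\lfloor\kappa/(\epsilon L)\rfloor$. Then $h\le\kappa$, and $N\ge\kappa/(2\epsilon L)$ since $\epsilon L\le\kappa$. Conditioning on $X_0,\dots,X_k$ fixes $\Theta_k$ and restarts the chain from $X_k$. So Lemma \ref{lem:var} gives, for $n\le N$,
\[
\E\big[\|Z_{k,n}\|^2\mid\Theta_k\big]\le h^2\,\frac{16\lambda_N^2}{N}\,(\|\Theta_k\|+1)^2\le h^2c\epsilon\,(\|\Theta_k\|+1)^2 .
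\]
By Jensen's inequality and $h\le1$, both parts of \eqref{eq:hyp} hold with $\eta_k:=c\epsilon\le\min\{\kappa^2,b_k\}$. \qed

\section{Proof of Corollary \ref{cor:multi}}
\label{pf:cor}

Since $W'_{k+1}-W'_k=W(\Theta_{k+T^*})-W(\Theta_k)$, the drift bound is \eqref{eq:drift} with the $\eta_k$ of case (A). The lower bound follows from $W'_k\ge W(\Theta_k)$. For the upper bound, let $H:=\max_{0\le n\le T^*}\|\Theta_{k+n}\|$. Assumption \ref{as:f} gives $H\le\|\Theta_k\|+h(H+1)$, so $H\le2(\|\Theta_k\|+h)$. Now use $W'_k\le c_2T^*H^2$. \qed

\section{Proof of Proposition \ref{prop:counter}}
\label{pf:counter}

In both examples $|X_k|\le1$ and $\E X_k=0$. Hence $\bar f(\theta)=-\theta$ and $\xi_j(\theta)=X_j$, and Assumptions \ref{as:f} and \ref{as:W} hold with $L=1$ and $W(\theta)=\theta^2$. The iterates are
\begin{equation}\label{eq:explicit}
\Theta_k=\epsilon\sum_{i=0}^{k-1}(1-\epsilon)^iX_{k-1-i}.
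\end{equation}

\noindent\emph{Example (i).} Let $X_0=0$, and let $X_1=X_2=\cdots$ be a single fair random sign. The left side of \eqref{eq:printed} vanishes. By \eqref{eq:explicit}, $|\Theta_k|=1-(1-\epsilon)^{k-1}\to1$.

\medskip
\noindent\emph{Example (ii).} Put $p=1/\alpha$ and $\beta=sp-2>0$. On $\mathcal X=\{x:0<|x|\le1\}$, let $X_0$ have density $\frac\beta2|x|^{\beta-1}$. From $x$, the chain stays put with probability $1-|x|^p$. Otherwise it is redrawn from the density proportional to $|y|^{p+\beta-1}$. The mass that leaves is proportional to this same density, so the chain is stationary.

After a redraw the law of the state is symmetric, so $\E_xX_k=x(1-|x|^p)^k$. With $t=|x|^p$, we have $|\E_xX_k|^p\le t(1-t)^k\le1/(k+1)$. Thus \eqref{eq:printed} holds from every state with
\[
\sigma(T;T_0)=\frac1T\sum_{k=T_0}^{T_0+T-1}(k+1)^{-\alpha}.
\]
This function decreases to zero in each argument, and $\sigma(T;1)=O(T^{-\alpha})$.

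By stationarity, and by restricting to the event $|X_0|^p\le\epsilon$,
\[
\E[X_iX_j]=\E\big[X_0^2(1-|X_0|^p)^{|i-j|}\big]\ge\frac{\beta}{\beta+2}\,\epsilon^{s}(1-\epsilon)^{|i-j|}.
\]
Squaring \eqref{eq:explicit} and using $|i-j|\le i+j$ now gives
\[
\liminf_{k\to\infty}\E\Theta_k^2\ge\frac{\beta}{\beta+2}\,\epsilon^s\bigg(\epsilon\sum_{i\ge0}(1-\epsilon)^{2i}\bigg)^2\ge\frac{\beta}{4(\beta+2)}\,\epsilon^s ,
\]
as claimed. \qed

\end{document}
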